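\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hor}{\mathcal{H}}
\newcommand{\Ver}{\mathcal{V}}
\DeclareMathOperator{\Skew}{skew}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On a Cut Point of the Stiefel Manifold: A short proof and the
injectivity radius under the canonical metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A geodesic is a shortest path up to its cut point, and no further.
On the Stiefel manifold $St(4,2)$ with the canonical metric, Stoye and
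Zimmermann exhibited a geodesic whose cut point is its first conjugate point.
It lies at the distance $t_1=\sqrt2\,\tau\approx0.9133\pi$, where $\tau$ is
the first positive root of $x\cos x+\sin x$.
We give a short, elementary proof of this theorem. One convex combination of
eigenvalues shows that the geodesic minimizes up to $t_1$, and one complex
$2$-by-$2$ matrix exponential shows that it has a conjugate point there.
No Jacobi fields are computed, and neither curvature bounds nor geodesic loops
enter. The proof yields the cut point on every $St(n,p)$ with $2\le p\le n-2$.
By a separate argument, we show that the injectivity radius of these manifolds
under the canonical metric equals $t_1$, as conjectured by Absil and Mataigne.
\end{abstract}

\noindent\textbf{Keywords:} Stiefel manifold, Canonical metric, Cut points,
Conjugate points, Injectivity radius, Numerical range

\section{Introduction}

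The orthonormal $p$-frames in $\R^n$ form the Stiefel manifold $St(n,p)$, a
standard search space in optimization and statistics. We equip it with the
canonical metric throughout, so that its geodesics are given by matrix
exponentials \cite{EAS}. Algorithms that join two frames by a geodesic need to
know whether that geodesic is a shortest path. For an individual geodesic the
answer is given by its cut time, and for all geodesics at once by the
injectivity radius. Rentmeesters \cite{Rent} obtained the estimate
$i(St(n,p))\ge\sqrt{4/5}\,\pi$ from the bound $\frac54$ on the sectional
curvature, see also \cite{ZS}.

The main theorem of Stoye and Zimmermann \cite[Section 5]{SZ} concerns an
explicit geodesic on $St(4,2)$ that is tangent to a plane of maximal curvature.
It states that the cut point of this geodesic is its first conjugate point and
is reached at
\[
  t_1=\sqrt2\,\tau\approx2.8691,\qquad
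  \tau:=\min\{x>0\mid x\cos x+\sin x=0\},
\]
and that the embedded geodesic has a conjugate point at $t_1$ on every
$St(n,p)$ with $2\le p\le n-2$. Their proof computes five Jacobi fields from
the Jordan form of a block matrix. It then uses the curvature bound to discard
an earlier candidate for a conjugate point, and the length of shortest closed
geodesics to discard earlier cut points. The Jacobi field computation is taken
up again in \cite{SMAZ}. Independently, Absil and Mataigne
\cite[Theorem 5.1]{AM} found the conjugate point by evaluating an integral
formula for the derivative of the matrix exponential. This bounds the cut time
from above, but does not show that the geodesic minimizes up to $t_1$.

In this work, we reverse the order of the argument and prove minimality first.
This excludes all earlier cut points and all earlier conjugate points at once,
so that it remains to write down a single variation. The proof takes about a
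page. It needs only the formula for the geodesics and two textbook facts, and
it determines the cut point for all $2\le p\le n-2$
(Theorem~\ref{thm:cut}). Two ingredients have precursors. The choice of the
test vector in Section~\ref{sec:min} is the standard argument that confines the
rank-two numerical range of a normal matrix, see Choi, Kribs and \.Zyczkowski
\cite{CKZ}. The variation in Section~\ref{sec:conj} is tangent to the kernel
vector found in \cite{AM,SZ}, and geodesics with the same block structure are
used for another purpose by Wang and Lim \cite{WL}.

Absil and Mataigne \cite[Section 8]{AM} also conjectured the value of the
injectivity radius for a family of metrics with a parameter $\beta>0$. Their
conjecture is confirmed in \cite{SMAZ} for
$\beta\in(0,\frac13]\cup[\frac23,1]$. For the canonical metric,
$\beta=\frac12$, it reads $i(St(n,p))=t_1$ for $2\le p\le n-2$, and we know of
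no earlier proof. We supply one as a complement (Theorem~\ref{thm:inj}). It is
not needed for the proof of Theorem~\ref{thm:cut}.

\paragraph{Organization}
Section~\ref{sec:back} collects the standard facts that we use.
Section~\ref{sec:cut} contains the complete proof of the cut point theorem.
The injectivity radius is treated in Section~\ref{sec:inj}, and
Section~\ref{sec:sum} sums up.

\paragraph{Notation}
We assume $2\le p\le n-2$ throughout and use the following symbols.

\begin{center}\small
\begin{tabular}{@{}ll@{}}
Symbol & meaning\\ \midrule
$St(n,p)$ & $\{U\in\R^{n\times p}\mid U^TU=I_p\}$\\
$E$ & the first $p$ columns $e_1,\dots,e_p$ of $I_n$\\
$O(n)$, $\Skew(n)$ & real orthogonal and real skew-symmetric $n$-by-$n$ matrices\\
$\langle X,Y\rangle$, $\|X\|$ & $\frac12\tr(X^TY)$ on $\Skew(n)$, and its norm\\
$\|\cdot\|_F$, $\|\cdot\|_2$ & Frobenius norm and spectral norm\\
$\exp_m$, $\Exp_U$ & matrix exponential, Riemannian exponential at $U$
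\end{tabular}
\end{center}

\section{Background theory}\label{sec:back}

\subsection{Cut points and conjugate points}

Let $\gamma$ be a unit speed geodesic on a compact connected Riemannian
manifold $\M$. Its \emph{cut time} is the largest $t$ with
$\dist(\gamma(0),\gamma(t))=t$, and the corresponding point $\gamma(t)$ is its
\emph{cut point}. The \emph{injectivity radius} $i(\M)$ is the infimum of all
cut times. The point $\gamma(t)$, $t>0$, is \emph{conjugate} to $\gamma(0)$
along $\gamma$ if the differential of $\Exp_{\gamma(0)}$ at $t\dot\gamma(0)$ is
singular.

\begin{proposition}[cf.\ {\cite[Chapters 7, 11 and 13]{dC}}]\label{prop:basic}
\leavevmode
\begin{enumerate}
\item (Hopf--Rinow) Any two points of $\M$ are joined by a minimizing geodesic.
\item (Jacobi) If $\gamma(t_0)$ is conjugate to $\gamma(0)$ along $\gamma$,
then the cut time of $\gamma$ is at most $t_0$.
\end{enumerate}
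\end{proposition}

\subsection{The Stiefel manifold}

Complete $U\in St(n,p)$ to $[U\ U^\perp]\in O(n)$. A tangent vector at $U$ has
the form $\Delta=UA+U^\perp B$ with $A\in\Skew(p)$ and $B\in\R^{(n-p)\times p}$.
Its exponential and its canonical norm are \cite{EAS}
\begin{equation}\label{eq:geo}
  \Exp_U(\Delta)=[U\ U^\perp]\exp_m(X)E,\qquad \|\Delta\|=\|X\|,\qquad
  X=\begin{bmatrix}A&-B^T\\B&0\end{bmatrix}.
\end{equation}
We denote the space of these matrices $X$ by $\Hor$. Multiplication from the
left by an orthogonal matrix is an isometry of $St(n,p)$.

Every $X\in\Skew(n)$ has an orthonormal eigenbasis in $\C^n$. We write its
eigenvalues as $\pm i\theta_1,\pm i\theta_2,\dots$ with
$\theta_1\ge\theta_2\ge\dots\ge0$, together with one more zero if $n$ is odd.
Then
\begin{equation}\label{eq:norm}
  \|X\|^2=\theta_1^2+\theta_2^2+\cdots.
\end{equation}

\section{A short proof for the cut point under the canonical metric}
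\label{sec:cut}

For $U_0\in St(n,p)$ and $R\in O(2)$, we consider the unit speed geodesic
\begin{equation}\label{eq:gamma}
  \gamma(t)=\Exp_{U_0}(t\Delta),\qquad
  \Delta=\frac1{\sqrt2}\,U_0^\perp\begin{bmatrix}R&0\\0&0\end{bmatrix}.
\end{equation}
The geodesic of \cite{SZ} is the case $(n,p)=(4,2)$,
$R=\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$.
After absorbing $R$ into $U_0^\perp$ and applying an isometry, we may assume
that $R=I_2$ and $[U_0\ U_0^\perp]=I_n$. Then $\gamma$ rotates $e_1$ towards
$e_{p+1}$ and $e_2$ towards $e_{p+2}$, both by the angle $t/\sqrt2$. In
particular, the upper left $2$-by-$2$ block of $\gamma(t_1)$ is
$(\cos\tau)I_2$.

The function $x\cos x+\sin x$ is positive on $(0,\frac\pi2]$ and negative at
$\frac{2\pi}3$. Hence
\begin{equation}\label{eq:tau}
  \frac\pi2<\tau<\frac{2\pi}3,\qquad \cos\tau=-\frac{\sin\tau}{\tau}<0 .
\end{equation}

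\subsection{The geodesic minimizes up to $t_1$}\label{sec:min}

By the Hopf--Rinow theorem and \eqref{eq:geo}, it suffices to show that
$\exp_m(X)E=\gamma(t_1)$ with $X\in\Hor$ implies $\|X\|^2\ge2\tau^2$. Put
\[
  \mu=\tfrac12(\theta_1+\theta_2),\qquad \delta=\tfrac12(\theta_1-\theta_2).
\]
By \eqref{eq:norm}, $\|X\|^2\ge2(\mu^2+\delta^2)$. So we have to prove
$\mu^2+\delta^2\ge\tau^2$, and we may assume $\mu\le\pi$.

Fix an orthonormal eigenbasis of $X$ and a member $v$ of it with eigenvalue
$-i\theta_1$. The other members have eigenvalues $i\theta$ with
$-\theta_2\le\theta\le\theta_1$, that is, with $|\theta-\delta|\le\mu$. The
complex span of $e_1,e_2$ contains a unit vector $u$ orthogonal to $v$. Since
the upper left block of $\exp_m(X)$ is $(\cos\tau)I_2$, we have
$\cos\tau=u^*\exp_m(X)u$. Expanding $u$ in the eigenbasis exhibits $\cos\tau$
as a convex combination of numbers $e^{i\theta}$ with $|\theta-\delta|\le\mu$.
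We multiply by $e^{-i\delta}$, take real parts, and obtain
\begin{equation}\label{eq:chord}
  \cos\mu\le\cos\tau\cos\delta .
\end{equation}

The function $x\mapsto\cos\sqrt x$ is convex on $[0,\pi^2]$, because its
derivative $-\sin\sqrt x/(2\sqrt x)$ increases there. By \eqref{eq:tau}, its
slope at $x=\tau^2$ is $\frac12\cos\tau$. The tangent line at this point,
\eqref{eq:chord} and $\cos\delta\ge1-\delta^2/2$ give, in this order,
\[
  \cos\tau\,\Big(1+\frac{\mu^2-\tau^2}{2}\Big)\;\le\;\cos\mu
  \;\le\;\cos\tau\cos\delta\;\le\;\cos\tau\,\Big(1-\frac{\delta^2}{2}\Big).
\]
Division by $\cos\tau<0$ yields $\mu^2+\delta^2\ge\tau^2$, as required.

\subsection{The geodesic has a conjugate point at $t_1$}\label{sec:conj}

Let first $(n,p)=(4,2)$. We identify $x+iy\in\C$ with the block
$\left[\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right]$, so that
transposition of a block becomes complex conjugation. For real $a$ near $0$,
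define
\[
  X_a=\begin{bmatrix}2ia&-\bar b\\b&0\end{bmatrix}\in\Hor,\qquad
  b=e^{-ia}\sqrt{\tau^2-a^2}.
\]
The matrix $X_0$ represents $t_1\Delta$. The matrix
$N=X_a-iaI=\left[\begin{smallmatrix}ia&-\bar b\\b&-ia\end{smallmatrix}\right]$
satisfies $N^2=-\tau^2I$. With \eqref{eq:tau}, it follows that
\[
  \exp_m(X_a)=e^{ia}\Big(\cos\tau\,I+\frac{\sin\tau}{\tau}N\Big)
  =e^{ia}\cos\tau\,(I-N),\qquad
  \exp_m(X_a)E=\cos\tau
  \begin{bmatrix}e^{ia}(1-ia)\\-\sqrt{\tau^2-a^2}\end{bmatrix}.
\]
The last expression has derivative zero at $a=0$, whereas
$\frac{d}{da}X_a\ne0$. Thus $\gamma(t_1)$ is conjugate to $\gamma(0)$. For
general $n$ and $p$, we place $X_a$ in the rows and columns $1,2,p+1,p+2$ of a
zero matrix. The remaining entries of $\exp_m(X_a)E$ do not depend on $a$, so
the conclusion is the same.

\medskip
By Section~\ref{sec:min}, the cut time of $\gamma$ is at least $t_1$. By
Section~\ref{sec:conj} and Jacobi's theorem, it is at most $t_1$. Jacobi's
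theorem then also excludes conjugate points before $t_1$. This completes the
proof of the following result.

\begin{theorem}\label{thm:cut}
Let $2\le p\le n-2$, let $St(n,p)$ carry the canonical metric, and let
$U_0\in St(n,p)$ and $R\in O(2)$ be arbitrary. Then the cut point of the
geodesic \eqref{eq:gamma} coincides with its first conjugate point. It is
reached at the first positive root $t_1\approx2.8691$ of
\[
  t\mapsto\frac t{\sqrt2}\cos\Big(\frac t{\sqrt2}\Big)
  +\sin\Big(\frac t{\sqrt2}\Big).
\]
\end{theorem}

\begin{remark}\label{rem:plane}
In \cite{SZ}, the vector $\Delta$ is described as lying in a plane of maximal
sectional curvature. This played no role above, and it is quickly checked. For
orthonormal $X,Y\in\Hor$, O'Neill's formula \cite[Chapter 3]{CE} reads
\begin{equation}\label{eq:curv}
  \mathcal K(X,Y)=\tfrac14\|[X,Y]\|^2+\tfrac34\|[X,Y]_\Ver\|^2,
\end{equation}
where the subscript denotes the projection onto
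$\Ver:=\Hor^\perp=\{\diag(0,C)\mid C\in\Skew(n-p)\}$. In complex blocks,
$\Delta$ is represented by
$X=\frac1{\sqrt2}\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.
For $Y=\frac1{\sqrt2}\left[\begin{smallmatrix}0&i\\i&0\end{smallmatrix}\right]$
we find $[X,Y]=\diag(-i,i)$, hence $\mathcal K(X,Y)=\frac24+\frac34=\frac54$.
This is the maximal value, see \cite{ZS} or Remark~\ref{rem:curv} below.
\end{remark}

\begin{remark}
In \cite{SZ}, minimality is derived from the assertion that a cut point which
is not conjugate lies at distance at least $\pi$, half the length of a shortest
closed geodesic. Klingenberg's lemma, recalled below, provides a geodesic loop
only at a cut point that is \emph{nearest} to the base point, so this step
calls for an additional argument. Section~\ref{sec:min} makes it unnecessary.
\end{remark}

\section{On the injectivity radius under the canonical metric}\label{sec:inj}

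Theorem~\ref{thm:cut} gives $i(St(n,p))\le t_1$. For the reverse inequality, we
use one more classical result.

\begin{proposition}[Klingenberg, cf.\ {\cite[Chapter 13, Prop.\ 2.12]{dC}}]
\label{prop:kling}
Let $\M$ be compact and connected, let $U\in\M$, and let $r$ be the smallest
cut time of a geodesic from $U$. Then some geodesic from $U$ has a conjugate
point at length $r$, or there is a geodesic loop at $U$ of length $2r$.
\end{proposition}

By homogeneity, we may take $U=E$. We exclude both alternatives for $r<t_1$.

\subsection{Geodesic loops}

Let $X\in\Hor$ with $\exp_m(X)E=E$ and $\|X\|<2\pi$. All $\theta_j$ are smaller
than $2\pi$, so $\exp_m(X)-I_n$ and $X$ have the same kernel. Therefore $XE=0$,
which means $X=0$. This recovers the known fact \cite{Rent,AM} that nonconstant
loops have length at least $2\pi$. By \eqref{eq:tau}, $2\pi>2t_1$.

\subsection{Conjugate points}

We start with three estimates, of which the first two are known in the context
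of curvature bounds, cf.\ \cite{ZS}. For $X\in\Hor$, the operator
$\ad_X=[X,\cdot\,]$ is skew-adjoint on $\Skew(n)$. If $v_1,\dots,v_n$ is an
eigenbasis of $X$ with eigenvalues $\lambda_1,\dots,\lambda_n$, then the
matrices $v_jv_l^T-v_lv_j^T$, $j<l$, form an eigenbasis of the complexified
$\ad_X$ with eigenvalues $\lambda_j+\lambda_l$. So its operator norm satisfies
\begin{equation}\label{eq:ad}
  \|\ad_X\|_{\mathrm{op}}=\theta_1+\theta_2\le\sqrt2\,\|X\|.
\end{equation}
On $\Ver$, the constant improves. For $Z=\diag(0,C)\in\Ver$, the diagonal
blocks of $[X,Z]$ vanish, and its lower left block is $-CB$. Since
$\|C\|_2\le\|Z\|$ by \eqref{eq:norm}, we get
\begin{equation}\label{eq:vert}
  \|[X,Z]\|=\|CB\|_F\le\|C\|_2\|B\|_F\le\|X\|\,\|Z\|.
\end{equation}
Finally, Euler's expansion
$(1-x\cot x)/x^2=\sum_{k\ge1}2/(k^2\pi^2-x^2)$ shows that this quotient
increases with $|x|$ for $|x|<\pi$. Its value at $\tau$ is $2/\tau^2$, because
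$\tau\cot\tau=-1$. With $x\cot x:=1$ at $x=0$, it follows that
\begin{equation}\label{eq:cot}
  x\cot x\ge1-\frac{2x^2}{\tau^2}\qquad\text{for }|x|\le\tau .
\end{equation}

Now let $X\in\Hor$ with $\|X\|<t_1$, and let $Y\in\Hor$ lie in the kernel of
the differential of $\Exp_E$ at $X$. The formula for the derivative of the
matrix exponential \cite[Theorem 5.4]{Hall} gives
\[
  0=\frac{d}{ds}\Big|_{s=0}\exp_m(X+sY)E=\exp_m(X)\,ZE,\qquad
  Z:=\phi(\ad_X)Y,\qquad \phi(z)=\frac{1-e^{-z}}{z}.
\]
The matrix $Z$ is skew-symmetric with $ZE=0$. Hence $Z\in\Ver$ and
$\langle Z,Y\rangle=0$.

Extend $\langle\cdot,\cdot\rangle$ to a Hermitian product on the
complexification of $\Skew(n)$. Let $z_k$ be the coordinates of $Z$ in an
orthonormal eigenbasis of $\ad_X$ with eigenvalues $2ix_k$. By \eqref{eq:ad},
$|x_k|<\tau<\pi$. Thus $\phi(2ix_k)\neq0$, and the coordinates of $Y$ are
\[
  z_k/\phi(2ix_k)=(x_k\cot x_k+ix_k)\,z_k .
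\]
We take the real part of $\langle Z,Y\rangle$ and apply \eqref{eq:cot} and
\eqref{eq:vert}:
\[
  0=\sum_k|z_k|^2\,x_k\cot x_k
  \;\ge\;\|Z\|^2-\frac{\|[X,Z]\|^2}{2\tau^2}
  \;\ge\;\Big(1-\frac{\|X\|^2}{t_1^2}\Big)\|Z\|^2 .
\]
Consequently $Z=0$, and then $Y=0$. So no geodesic has a conjugate point at a
length below $t_1$. Together with the bound on loops,
Proposition~\ref{prop:kling} and Theorem~\ref{thm:cut}, this establishes our
second result.

\begin{theorem}\label{thm:inj}
For $2\le p\le n-2$, the injectivity radius of $St(n,p)$ under the canonical
metric is $t_1=\sqrt2\,\tau\approx0.9133\pi$.
\end{theorem}

\begin{remark}\label{rem:curv}
The estimates \eqref{eq:ad} and \eqref{eq:vert} also yield the curvature bound
quoted in Remark~\ref{rem:plane}. For orthonormal $X,Y\in\Hor$ and
$Z=[X,Y]_\Ver$, we have $\|[X,Y]\|^2\le2$ and
$\|Z\|^2=-\langle Y,[X,Z]\rangle\le\|Z\|$. By \eqref{eq:curv},
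$\mathcal K(X,Y)\le\frac54$.
\end{remark}

\section{Summary}\label{sec:sum}

The cut point theorem of Stoye and Zimmermann follows from two short
computations. The eigenvalue inequality \eqref{eq:chord} and the convexity of
$\cos\sqrt x$ show that their geodesic minimizes up to $t_1$, and an explicit
curve of initial velocities shows that $t_1$ is a conjugate time. Both
computations hold for all $2\le p\le n-2$. In the same range of dimensions, no
geodesic has an earlier cut point, so that the injectivity radius under the
canonical metric is $t_1$. The other metrics covered by the conjecture of Absil
and Mataigne are not treated here.

\begin{thebibliography}{99}\small

\bibitem{AM} P.-A. Absil and S. Mataigne. The ultimate upper bound on the
injectivity radius of the Stiefel manifold. \emph{SIAM J. Matrix Anal. Appl.}
46(2):1145--1167, 2025. arXiv:2403.02079.

\bibitem{CE} J. Cheeger and D. G. Ebin. \emph{Comparison Theorems in Riemannian
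Geometry}. North-Holland, 1975.

\bibitem{CKZ} M.-D. Choi, D. W. Kribs and K. \.Zyczkowski. Higher-rank
numerical ranges and compression problems. \emph{Linear Algebra Appl.}
418:828--839, 2006. arXiv:math/0511278.

\bibitem{dC} M. P. do Carmo. \emph{Riemannian Geometry}. Birkh\"auser, 1992.

\bibitem{EAS} A. Edelman, T. A. Arias and S. T. Smith. The geometry of
algorithms with orthogonality constraints. \emph{SIAM J. Matrix Anal. Appl.}
20(2):303--353, 1998.

\bibitem{Hall} B. C. Hall. \emph{Lie Groups, Lie Algebras, and
Representations}. Second edition, Springer, 2015.

\bibitem{Rent} Q. Rentmeesters. \emph{Algorithms for Data Fitting on Some
Common Homogeneous Spaces}. PhD thesis, Universit\'e catholique de Louvain,
2013.

\bibitem{SMAZ} J. Stoye, S. Mataigne, P.-A. Absil and R. Zimmermann. Shortest
geodesic loops, sectional curvature, and injectivity radius of the Stiefel
manifold. \emph{BIT Numer. Math.} 66(3), 2026. arXiv:2511.01563.

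\bibitem{SZ} J. Stoye and R. Zimmermann. On the injectivity radius of the
Stiefel manifold: Numerical investigations and an explicit construction of a
cut point at short distance. arXiv:2403.03782, 2024.

\bibitem{WL} R. T. Wang and L.-H. Lim. No closed-form formula for Stiefel
geodesics. arXiv:2610.37568, 2026.

\bibitem{ZS} R. Zimmermann and J. Stoye. High curvature means low rank: On the
sectional curvature of Grassmann and Stiefel manifolds and the underlying
matrix trace inequalities. \emph{SIAM J. Matrix Anal. Appl.} 46, 2025.

\end{thebibliography}
\end{document}
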